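# SEED REUSE CAN REVERSE THE QUERY GEOMETRY OF LLM CERTIFICATION

Claude

*Autonomous unpublished manuscript*

## Abstract

An evaluation of a large language model (LLM) may seek to certify that $H$ representation groups favor the same binary answer (robustness), or that some favor opposite answers (heterogeneity). When each query uses fresh randomness, the optimal first-order allocation is known: it covers every group for robustness and two witnesses for heterogeneity. We determine how far the cost can fall when a decoding seed may be reused across groups. Seeds are independent, the joint law of the responses on one seed (the *coupling*) is unknown, and certificates must be valid under every coupling.

For all response probabilities in $(0,1)\setminus\{1/2\}$, we find the least first-order cost over couplings up to absolute constants, also under noisy reuse. For robust instances with exact reuse and vanishing margins, we find the sharp constant, uniformly in $H$. At common margin $\varepsilon$, the best coupling lowers the robust cost from order $H/\varepsilon^2$ to $1/\varepsilon^2+H/\varepsilon$. With at least two groups on each side, it lowers the heterogeneous cost from order $1/\varepsilon^2$ to $1/\varepsilon$. Procedures that name witnesses save at most a factor of two under any coupling. We also construct heterogeneous instances on which every first-order optimal procedure gives every group an $\Omega(1/H)$ share of its queries. The results are theoretical, and independent responses allow no saving.

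## 1 Introduction

LLM responses can change with option order, layout, and other choices of representation. Anonymous (2026) models these choices as $H$ groups with response probabilities $p_1,\dots,p_H$, and asks whether the probabilities lie on one side of $1/2$ or on both. That work derives a characteristic time $T^\star(p)$ and attains it in probability with the allocator ActiveOrbit. It concludes that the logic of a claim fixes the allocation: dense for robustness, sparse for heterogeneity. In that sampling model, $T^\star$ cannot be improved (Kaufmann et al., 2018; Qiao & Tewari, 2025).

The model leaves one resource unused. The response streams of Anonymous (2026) come from decoding seeds that the evaluator sets. An evaluator who sets the seed can submit it to several groups. This changes neither the probabilities $p_h$ nor the claim being certified, but it makes the responses dependent.

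We ask: *how much of $T^\star(p)$ can seed reuse remove, if nothing about the dependence may be assumed?* An answer requires lower bounds that hold under every coupling. They must also cover procedures that choose the next group after seeing earlier responses on the same seed.

Our contributions are:

- We **determine the least first-order cost over couplings**, up to absolute constants, for every off-boundary $p\in(0,1)^H$ and every level of reuse noise (Theorem 1).
- We **find the sharp constant for robustness** with exact reuse as the margins vanish, uniformly in $H$ (Theorem 2). For equal margins it has three explicit phases. When $H\varepsilon\to0$, the best coupling allows almost all queries to go to one group.
- We **separate heterogeneity from its witnesses**. Naming witnesses always costs at least $T^\star/2$, while the claim alone can cost $O(\sqrt{T^\star})$ (Proposition 2 and Theorem 3).
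- We **construct heterogeneous instances with necessarily dense allocation**. On them, efficient certification also needs more than $\log_2(H/2)$ queries on some seeds (Theorem 3).

## 2 Certification with Reusable Seeds

### 2.1 Response Model and Regions

Let $H\ge2$. Each seed $s=1,2,\dots$ carries a response vector $Z(s)\in\{0,1\}^H$. These vectors are i.i.d. with unknown law $P$, which we call a *coupling* of its mean vector $p$. The query $(s,h)$ reveals $Z_h(s)$ at unit cost. A procedure may randomize and may return to earlier seeds in any order. It never repeats a query.

The three regions are those of Anonymous (2026):

$$\mathcal R_+=\{\min_h p_h>\tfrac12\},\qquad \mathcal R_-=\{\max_h p_h<\tfrac12\},\qquad \mathcal R_\pm=\{\min_h p_h<\tfrac12<\max_h p_h\}.$$

A procedure declares a region after $\tau\le\infty$ queries. It is *$\delta$-correct* if, under every law on $\{0,1\}^H$, the probability of a false declaration is at most $\delta$. We take $\delta<1/2$ and write $\ell_\delta=\mathrm{kl}(\delta,1-\delta)$, so that $\ell_\delta\sim\log(1/\delta)$ as $\delta\to0$.

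Costs are evaluated at instances with all $p_h\in(0,1)\setminus\{1/2\}$. For notation only, order the groups so that $p_1\ge\dots\ge p_H$. Let $\Delta_h=|p_h-1/2|$ and $d_h=\mathrm{kl}(p_h,1/2)\in[2\Delta_h^2,4\Delta_h^2]$. The fresh-seed characteristic time is

$$T^\star(p)=\sum_h d_h^{-1}\quad\text{(robust)},\qquad T^\star(p)=d_1^{-1}+d_H^{-1}\quad\text{(heterogeneous)}.$$

### 2.2 Designs and Characteristic Time

The queries made on one seed form a decision tree. For a nonempty tree $t$, let $P^t$ be the law of its leaf and $c_t\ge1$ its expected number of queries under $P$. A *design* assigns an intensity $x_t\ge0$ to each tree. Its cost, and its information against a law $Q$, are

$$C(x)=\sum_t x_tc_t,\qquad I(x,Q)=\sum_t x_t\,\mathrm{KL}(P^t\Vert Q^t).$$

The design uses $S(x)=\sum_t x_t\le C(x)$ seeds and makes $N_h(x)=\sum_t x_tP(t\text{ reads }h)$ queries to group $h$.

Let $\mathrm{Alt}(P)$ be the set of laws whose mean vector lies outside the region of $p$. A design is *feasible* if $I(x,Q)\ge1$ for all $Q\in\mathrm{Alt}(P)$. Let $T(P)$ be the least cost of a feasible design.

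**Proposition 1 (Operational meaning).**

1. *For every $\delta$-correct procedure with $\mathbb E_P\tau<\infty$, there is a feasible design $x$ such that the expected number of queries to each group $h$ is $\ell_\delta N_h(x)$. In particular, $\mathbb E_P\tau\ge\ell_\delta T(P)$. If the procedure reads at most $k$ groups per seed, the trees of $x$ have depth at most $k$.*
2. *One family of $\delta$-correct procedures satisfies $\mathbb E_P\tau/\log(1/\delta)\to T(P)$ at every $P$.*
3. *$T(P)\le T^\star(p)$, with equality for the product coupling.*

This is the classical max–min theory with trees as experiments. Appendix A.2 gives a proof that allows returns to earlier seeds.

### 2.3 Couplings and Imperfect Reuse

For $U$ uniform on $[0,1]$, the *alternating coupling* is

$$Z_h=\mathbb I\{U\le p_h\}\quad(h\text{ odd}),\qquad Z_h=\mathbb I\{U>1-p_h\}\quad(h\text{ even}).\tag{1}$$

Both orientations arise when one of two answer letters is sampled by thresholding $U$. Swapping the options exchanges the orientations.

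Reuse may be imperfect. For $\eta\in[0,1]$, draw $W$ from any coupling of $p$. Then, independently for each $h$, replace $W_h$ with probability $\eta$ by a fresh Bernoulli$(p_h)$ draw. Let $\mathcal P_\eta(p)$ be the set of resulting laws, and let $P^{\rm alt}_\eta$ be the one obtained from (1). Thus $\mathcal P_0(p)$ contains all couplings, while $\mathcal P_1(p)$ contains only the product law. The procedure is not told $\eta$.

## 3 The Marginals Determine the Largest Possible Saving

Let $\psi(s)=s^2/(s+\eta)$, with $\psi(0)=0$. Put $s_+=(p_1+p_2-1)_+$ and $s_-=(1-p_{H-1}-p_H)_+$, and define

$$G_\eta(p)=\begin{cases}\displaystyle \frac1{\Delta_{\min}^2}+\sum_h\frac{\Delta_h+\eta}{\Delta_h^2},&p\in\mathcal R_+\cup\mathcal R_-,\\[3mm] \displaystyle\frac1{\Delta_1^2+\psi(s_+)}+\frac1{\Delta_H^2+\psi(s_-)},&p\in\mathcal R_\pm.\end{cases}$$

**Theorem 1 (Limit of seed reuse).** *For every $H\ge2$, every $p\in((0,1)\setminus\{1/2\})^H$, and every $\eta\in[0,1]$,*

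$$\frac{G_\eta(p)}{16}\ \le\ \inf_{P\in\mathcal P_\eta(p)}T(P)\ \le\ T(P^{\rm alt}_\eta)\ \le\ 80\,G_\eta(p).$$

The proof is in Appendix A.3. At $\eta=1$ the formula has the order of $T^\star$. At $\eta=0$, robustness pays an inverse squared margin only once. Each further group costs an inverse margin, which is spent checking its agreement with an anchor group. The robust upper bound holds for any assignment of the two orientations in (1).

For heterogeneity, the second most extreme group on each side now matters, although $T^\star$ does not depend on it. If groups 1 and 2 never both answer 0, each seed on which both answer 1 is strong evidence that $p_1+p_2>1$. That inequality proves that a positive group exists without saying which.

## 4 The Least Robust Cost Has a Sharp Constant

For robust $p$ and $0<r\le\Delta_{\min}$, define

$$n_r=\frac1{2r^2},\qquad M_r=\sum_h\frac1{\Delta_h+\sqrt{\Delta_h^2-r^2}},\qquad F(p)=\min_r\ \max\Big\{n_r+\frac{M_r}2,\ \frac{n_r}2+M_r\Big\}.$$

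**Theorem 2 (Sharp robust constant).** *For every robust $p\in(0,1)^H$ and every coupling $P$ of $p$,*

$$T(P)\ge\Big(\frac{1-2\Delta_{\max}}{1+2\Delta_{\max}}\Big)^2F(p).$$

*There are absolute constants $c_0,C_0>0$ such that, whenever $\Delta_{\max}\le c_0$,*

$$T(P_0^{\rm alt})\le\big(1+C_0\Delta_{\max}^{1/4}\big)F(p).$$

The proof is in Appendix A.4. Neither $H$ nor the ratios between margins are restricted.

Here $n_r$ counts seeds and $M_r$ counts consistency checks. After a first response of 0, reading a group of the opposite orientation checks both groups with one query. This discount applies only once per seed, which explains the two branches of $F$.

**Corollary 1 (Three phases).** *Suppose $p$ is robust and all margins equal $\varepsilon$. As $\varepsilon\to0$, uniformly in $H$,*

$$\inf_{P\in\mathcal P_0(p)}T(P)=(1+o(1))\frac{\Phi(H\varepsilon)}{\varepsilon^2},\qquad \Phi(\xi)=\begin{cases}(1+\sqrt{1+2\xi})^2/8,&\xi\le5/8,\\ 3\xi^2/(4\xi-1),&5/8\le\xi\le1,\\ (1+\sqrt{1+8\xi})^2/16,&\xi\ge1.\end{cases}$$

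*If also $H\varepsilon\to0$, a design within a factor $1+o(1)$ of optimal for $P_0^{\rm alt}$ gives a $1-o(1)$ share of its queries to one group.*

With fresh seeds, the same marginals cost $(1+o(1))H/(2\varepsilon^2)$ and require uniform allocation.

## 5 Does Heterogeneity Need Witnesses?

### 5.1 Named Witnesses Gain at Most a Factor of Two

A $\delta$-correct procedure *names witnesses* if each heterogeneous declaration comes with a pair $(i,j)$. Under every law, the probability of naming a pair that violates $p_i>1/2>p_j$ must be at most $\delta$. The stopping rule of Anonymous (2026) certifies such a pair.

**Proposition 2 (Witness barrier).** *For every $p\in\mathcal R_\pm$, every coupling $P$ of $p$, and every family of $\delta$-correct procedures that name witnesses,*

$$\liminf_{\delta\to0}\frac{\mathbb E_P\tau}{\log(1/\delta)}\ge\max\{d_1^{-1},d_H^{-1}\}\ge\frac{T^\star(p)}2.$$

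The proof is in Appendix A.5. Four groups already give a quadratic separation. With two means at $1/2+\varepsilon$ and two at $1/2-\varepsilon$, Theorem 1 gives $T(P_0^{\rm alt})=\Theta(1/\varepsilon)$. Naming witnesses costs $\Omega(1/\varepsilon^2)$.

### 5.2 A Heterogeneous Instance That Needs Every Group

Let $k\ge2$ and $H=2^{k+1}$. Split the groups into two blocks, each indexed by $\mathbb F_2^k$. The coordinates can be viewed as $k$ binary representation axes.

With probability $2\varepsilon$, the first block answers 1 everywhere. Otherwise its responses are a uniformly random nonconstant affine function,

$$Z_w=c+\langle u,w\rangle\pmod 2,\qquad c\in\mathbb F_2,\quad u\in\mathbb F_2^k\setminus\{0\}.$$

The second block is the complement of an independent copy of the first. Call the joint law $P$. Its means are $1/2+\varepsilon$ and $1/2-\varepsilon$, so $T^\star\ge1/(2\varepsilon^2)$.

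**Theorem 3 (Dense heterogeneity).** *Let $0<\varepsilon\le1/(100H^2)$. For this instance:*

1. *$1/(2\varepsilon)\le T(P)\le9/\varepsilon$.*
2. *Every $\delta$-correct procedure with $\mathbb E_P\tau\le10\ell_\delta/\varepsilon$ queries each group at least $\mathbb E_P\tau/(50H)$ times in expectation.*
3. *Every $\delta$-correct procedure that reads at most $k$ groups per seed has $\mathbb E_P\tau\ge\ell_\delta/(2H\varepsilon^2)$.*

The proof is in Appendix A.6. Part 2 covers every first-order optimal family once $\delta$ is small. By part 3, pairwise comparisons are insufficient.

The efficient tree first finds an axis that flips the response on the current seed. It then reads a random pair of groups that differ along that axis. It uses at most six queries on average.

## 6 Related Work and Positioning

**Threshold certification.** Kaufmann et al. (2018) established the contrast between dense and sparse allocation for testing a minimum mean. Qiao & Tewari (2025) treated the two-sided problem, and Anonymous (2026) the ternary certificate. All three use independent observations. Kaufmann et al. also pool evidence across arms, which in their model leaves the characteristic time unchanged. Proposition 1 follows the methods of Chernoff (1959) and Garivier & Kaufmann (2016). Proposition 2 uses a change of measure for multiple correct answers, as in Degenne & Koolen (2019).

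**Dependent arms.** The closest work is Saad et al. (2023), on best-arm identification with unknown covariance. Their learner selects a subset of arms before seeing a round's rewards. They bound the cost of a comparison by $\mathrm{Var}(X_i-X_j)/\Delta_{ij}^2+1/\Delta_{ij}$ up to logarithms. They also consider convex combinations of arms and prove covariance-dependent lower bounds. The upper bound in Theorem 1 applies their paired-comparison idea. Our additions are lower bounds valid for every coupling and for adaptivity within a seed, the sharp constant, and the separations of Section 5.

**Shared randomness.** Antithetic variates are due to Hammersley & Morton (1956). Estimating an anchor together with low-variance differences is the principle of multilevel Monte Carlo (Giles, 2008). Corvelo Benz et al. (2025) show that coupled token generation reduces the samples needed to compare LLMs. Ali (2026) reports that a shared seed moves answers to different questions toward the same letters. Our bounds limit what any such coupling can achieve for the ternary certificate.

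## 7 Discussion and Conclusion

With reusable seeds, query geometry depends on the coupling as well as on the claim. Robustness can be certified almost entirely from one group, and efficient heterogeneity certification can require all groups. Theorems 1 and 2 give the limit of the resulting savings. For heterogeneity, any first-order saving beyond a factor of two requires giving up named witnesses. We have not measured how close real decoders come to these limits.

## References

I. Ali. Where cross-question structure in LLM errors comes from: Shared seeds, shared prompts, and answer-letter preference. arXiv:2607.20464, 2026.

Anonymous. Certificate semantics determines query geometry in LLM evaluation. Submission to ICLR 2027, 2026.

H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 30:755–770, 1959.

N. Corvelo Benz, S. Tsirtsis, E. Straitouri, I. Chatzi, A. Artola Velasco, S. Thejaswi, and M. Gomez-Rodriguez. Evaluation of large language models via coupled token generation. arXiv:2502.01754, 2025.

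R. Degenne and W. M. Koolen. Pure exploration with multiple correct answers. *NeurIPS*, 2019.

A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56:607–617, 2008.

J. M. Hammersley and K. W. Morton. A new Monte Carlo technique: Antithetic variates. *Proceedings of the Cambridge Philosophical Society*, 52:449–475, 1956.

E. Kaufmann, W. M. Koolen, and A. Garivier. Sequential test for the lowest mean: From Thompson to Murphy sampling. *NeurIPS*, 2018.

G. Qiao and A. Tewari. An asymptotically optimal algorithm for the convex hull membership problem. *TMLR*, 2025.

E. M. Saad, G. Blanchard, and N. Verzelen. Covariance adaptive best arm identification. arXiv:2306.02630, 2023.

## A Proofs and Scope

Complementing all responses exchanges $\mathcal R_+$ and $\mathcal R_-$. It also preserves the form (1), after reversing the order of the groups and possibly reflecting $U$. Robust instances are therefore taken in $\mathcal R_+$.

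Running a random tree at intensity $y$ means splitting $y$ among its realizations. Its information is $y$ times the divergence between the joint laws of the random choices and the leaf. We write $q_h=Q(Z_h=1)$.

### A.1 Elementary Tools

We use Pinsker's inequality $\mathrm{kl}(a,b)\ge2(a-b)^2$ and the bound $\mathrm{KL}\le\chi^2$. The latter gives $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$.

**Auxiliary Lemma 1 (information bounds).** *Let $\mu,\nu$ be laws on a finite set, and let $K=\mathrm{KL}(\mu\Vert\nu)$.*

- *(a) If $f\ge-1$, then $K\ge\mathbb E_\mu\log(1+f)-\mathbb E_\nu f$.*
- *(b) If $\mu(E)=0$, then $K\ge\nu(E)$.*
- *(c) If $|f|\le1$, $\mathbb E_\mu f^2\le v$, and $|\mathbb E_\mu f-\mathbb E_\nu f|\ge u>0$, then $K\ge u^2/(4(v+u))$.*
- *(d) If $|f|\le1$, $\mathbb E_\mu f^2\le v$, and $K\le1/y$, then $|\mathbb E_\mu f-\mathbb E_\nu f|\le2\sqrt{v/y}+4/y$.*

*Proof.* Assume $K<\infty$. Jensen's inequality gives $\mathbb E_\mu\log((1+f)\nu/\mu)\le\log\mathbb E_\nu(1+f)\le\mathbb E_\nu f$, which is (a). For (b), take $f=-\mathbb I_E$. For (c), apply (a) to $\pm uf/(2(v+u))$ and use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. Solving the quadratic inequality in (c) gives (d). □

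We build alternatives with two operations.

*Tilting* group $h$ to $q$ changes its mean to $q$ and keeps the conditional law of the other coordinates given $Z_h$. The divergence from the original law to the tilted one is $\mathrm{kl}(p_h,q)$. The mean of group $j$ changes by

$$(q-p_h)\big(\mathbb E[Z_j\mid Z_h=1]-\mathbb E[Z_j\mid Z_h=0]\big)=(q-p_h)\frac{\mathrm{Cov}(Z_j,Z_h)}{\mathrm{Var}(Z_h)}.\tag{2}$$

*Thinning* group $h$ by a factor $a\ge1$ keeps a response of 1 with probability $1/a$ and otherwise changes it to 0.

**Auxiliary Lemma 2 (tilt and thin).** *Let $1/2\le q<1$. Obtain $Q$ from $P$ by tilting group $h$ to $q$ and then thinning it by $2q$. Then $q_h=1/2$, and every tree satisfies*

$$\mathrm{KL}(P^t\Vert Q^t)\le\mathrm{kl}(p_h,q)+a_{t,h}\log(2q),\qquad a_{t,h}:=P(t\text{ reads }h\text{ and }Z_h=1).$$

*Proof.* Let $R$ be the tilted law. A leaf $L$ that records $Z_h=1$ has $Q(L)=R(L)/(2q)$. Every other leaf has $Q(L)\ge R(L)$. Finally, $\mathrm{KL}(P^t\Vert R^t)\le\mathrm{kl}(p_h,q)$ by data processing. □

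### A.2 Proof of Proposition 1

The set $\mathrm{Alt}(P)$ is compact and closed under mixing with the uniform law. Mixing with weight $\zeta$ increases each divergence by at most $-\log(1-\zeta)$. Infima over $\mathrm{Alt}(P)$ may therefore be restricted to laws with full support.

**Part 1.** Fix a seed $s$, the internal randomness, and all $Z(s')$ with $s'\ne s$. Each successive query to $s$, if there is one, is then determined by the previous answers on $s$. These queries form a possibly empty tree $t_s$, which is independent of $Z(s)$.

For nonempty $t$, put $y_t=\sum_s\Pr_P(t_s=t)$. By independence, the expected number of queries to group $h$ is $N_h(y)$.

Let $Q\in\mathrm{Alt}(P)$ have full support, and let $L_s$ be the leaf reached on seed $s$. The log-likelihood ratio of the transcript is $\sum_s\log(P(L_s)/Q(L_s))$. Its terms are bounded $P$-almost surely, and at most $\tau$ are nonzero. By Fubini's theorem and independence, its expectation is $I(y,Q)$.

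The region of $p$ is declared with probability at least $1-\delta$ under $P$ and at most $\delta$ under $Q$. Data processing gives $I(y,Q)\ge\ell_\delta$. Hence $x=y/\ell_\delta$ is feasible. The claim about depth follows from the construction.

**Part 2.** For a fixed region, weights $w\ge0$, and leaf laws $R=(R_t)$, let

$$\Psi(w,R)=\inf_{Q\in\mathrm{Alt}}\sum_t w_t\,\mathrm{KL}(R_t\Vert Q^t).$$

This function is lower semicontinuous by compactness of $\mathrm{Alt}$. It is upper semicontinuous as an infimum of continuous functions over full-support $Q$. It is therefore uniformly continuous for $w$ in the simplex. It is also homogeneous and nondecreasing in $w$. With $c(w)=\sum_tw_tc_t$,

$$1/T(P)=\max_{w\text{ in the simplex}}\Psi(w,(P^t)_t)/c(w).$$

An *attempt at level* $\beta\ge2$ has three steps.

1. Read all groups on $\lceil\sqrt\beta\rceil$ new seeds, obtaining an empirical law $\widehat P$. Give up if its mean lies in no region. Otherwise choose a maximizer $w$ for $\widehat P$.
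2. For $j=1,\dots,\lceil\beta^2\rceil$, bring the number of runs of each tree to $n_t=\lceil jw_t+\sqrt\beta\rceil$. Use a new seed for each run.
3. Declare the region of $\widehat P$ as soon as the empirical leaf laws $\widehat R$ satisfy $\Psi(n,\widehat R)\ge\beta+K_H\log\beta$. Give up if this never happens.

Condition on step 1. Under a law $Q$, a given tuple of empirical laws has probability at most $\exp(-\sum_tn_t\mathrm{KL}(\widehat R_t\Vert Q^t))$, by the method of types. Choose $K_H$ so that there are at most $\beta^{K_H}$ pairs of an index $j$ and a tuple. An attempt then errs with probability at most $e^{-\beta}$. Run independent attempts at levels $\log(1/\delta)+i$, for $i=2,3,\dots$, until one declares. This procedure is $\delta$-correct.

Fix $P$. By Hoeffding's inequality, with probability $1-o(\beta^{-2})$ all empirical probabilities in an attempt are within $\beta^{-1/8}$ of their true values. On this event the region is correct. By uniform continuity, the statistic at index $j$ is at least $(1-o(1))jc(w)/T(P)$, with a deterministic $o(1)$.

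The attempt then declares by index $j^*=(1+o(1))\beta T(P)/c(w)$, which depends only on step 1. The expected cost up to $j^*$ is $(1+o(1))\beta T(P)$. An attempt always costs $O(\beta^2)$, so the exceptional event adds $o(1)$. Each attempt fails with probability $o(1)$, so later attempts add $o(\log(1/\delta))$. Part 1 supplies the matching lower limit.

**Part 3.** Use one-query trees at intensity $1/d_h$, for all $h$ in the robust case and for $h\in\{1,H\}$ otherwise. This design is feasible and costs $T^\star(p)$.

If $P$ and $Q$ are product laws, the chain rule gives $I(x,Q)=\sum_hN_h(x)\mathrm{kl}(p_h,q_h)$. In the robust case, moving one mean to $1/2$ forces $N_h\ge1/d_h$. In the heterogeneous case, moving all means on one side to $1/2$ forces at least $1/d_1$ queries to the positive side and $1/d_H$ to the negative side. □

### A.3 Proof of Theorem 1

**Cost of thinning.** Let $P\in\mathcal P_\eta(p)$. Given $W$, the responses are independent with means $k_h=(1-\eta)W_h+\eta p_h$. Suppose $s>0$ and $p_h\le1/2+s$. Then $1-k_h\ge\eta(1-p_h)\ge\eta/2-s$, and the $\chi^2$ bound gives

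$$\mathrm{kl}\Big(k_h,\frac{k_h}{1+2s}\Big)\le\frac{4s^2k_h}{1+2s-k_h}\le\frac{4s^2}{s+\eta/2}\le8\psi(s).\tag{3}$$

Revealing $W$ can only increase divergence. By the chain rule, thinning group $h$ by $1+2s$ therefore contributes at most $8\psi(s)$ per query to $h$.

**Robust lower bound.** Let $x$ be feasible. Thinning group $h$ by $1+2\Delta_h$ makes its mean $1/2$, so $N_h(x)\ge1/(8\psi(\Delta_h))$. Tilting group $H$ to $1/2$ gives $S(x)\ge1/d_H\ge1/(4\Delta_{\min}^2)$. Hence

$$G_\eta(p)\le4S(x)+8\sum_hN_h(x)\le12\,C(x).$$

**Heterogeneous lower bound.** Construct $Q$ in three steps.

1. Tilt coordinate 1 of the latent vector $W$ to $1/2$. This costs $d_1$ per seed.
2. Change the replacement draw of group 1 to Bernoulli$(1/2)$. By convexity this costs at most $d_1$ per query to group 1, whose mean is now $1/2$.
3. Thin every other group by $1+2s_+$.

By (2), before step 3 each group $h\ge2$ has mean at most $p_2+\Delta_1\le1/2+s_+$. All means of $Q$ are thus at most $1/2$, so $Q\in\mathrm{Alt}(P)$. The chain rule and (3) give

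$$1\le I(x,Q)\le d_1S(x)+\max\{d_1,8\psi(s_+)\}\,C(x)\le8\big(\Delta_1^2+\psi(s_+)\big)C(x).$$

The symmetric bound holds on the other side. Together they give $G_\eta(p)\le16\,C(x)$.

**Robust upper bound.** Put $V_h=Z_h$ for groups with the first orientation in (1), and $V_h=1-Z_h$ for the others. Without noise, $V_h$ thresholds $U$ at $1/2\pm\Delta_h$. Therefore

$$P(V_h\ne V_H)\le\Delta_h+\Delta_H+2\eta.\tag{4}$$

Read group $H$ alone at intensity $2/\Delta_{\min}^2$. Read each pair $\{h,H\}$ at intensity $40/\psi(\Delta_h)$. The cost is at most $80G_\eta(p)$.

If $q_h\le1/2$, the mean of $V_h$ has moved by at least $\Delta_h$. So the mean of $V_H$ or that of $V_h-V_H$ has moved by at least $\Delta_h/2$. In the first case Pinsker's inequality gives $I\ge1$. In the second case Lemma 1(c), with $v=2\Delta_h+2\eta$, gives $I\ge1$.

**Heterogeneous upper bound.** Every alternative has all means at most $1/2$ or all means at least $1/2$. Against the first kind, reading group 1 alone gives unit information at cost $1/(2\Delta_1^2)$.

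If $s_+>0$, we may instead read groups 1 and 2 and use $f=Z_1+Z_2-1$. Without noise $f\in\{0,1\}$. Thus $\mathbb E_Pf=s_+$ and $\mathbb E_Pf^2\le s_++2\eta$, while $\mathbb E_Qf\le0$. Lemma 1(c) gives divergence at least $\psi(s_+)/8$, so unit information costs at most $16/\psi(s_+)$.

The cheaper option costs at most $17/(\Delta_1^2+\psi(s_+))$. Groups $H-1$ and $H$ handle the second kind of alternative in the same way. □

### A.4 Proof of Theorem 2

#### A.4.1 Lower bound for every coupling

Let $\Delta=\Delta_{\max}$ and $\kappa=(1+2\Delta)/(1-2\Delta)$. Fix $h$ and $u\in[0,\Delta_h]$, and take $Q$ from Lemma 2 with $q=1/2+u$. We have

$$\mathrm{kl}(p_h,q)=\int_q^{p_h}\frac{p_h-z}{z(1-z)}\,dz\le2\kappa(\Delta_h-u)^2,\qquad\log(2q)\le2u.$$

A second bound is available when $t$ reads $h$ first. The construction gives

$$Q(\cdot\mid Z_h=1)=P(\cdot\mid Z_h=1),\qquad Q(\cdot\mid Z_h=0)\ge(1-2u)P(\cdot\mid Z_h=0).$$

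The tree makes a second query with probability at most $c_t-1$, and $-\log(1-2u)\le2\kappa u$. The chain rule therefore gives $\mathrm{KL}(P^t\Vert Q^t)\le d_h+2\kappa u(c_t-1)$. Moreover,

$$d_h-\mathrm{kl}(p_h,q)=p_h\log(1+2u)+(1-p_h)\log(1-2u)\le4\Delta u.$$

Set $b_{t,h}=\min\{a_{t,h},\,2\Delta+\kappa(c_t-1)\}$ if $t$ reads $h$ first, and $b_{t,h}=a_{t,h}$ otherwise. These numbers do not depend on $u$. For a feasible design, put $B_h=\sum_tx_tb_{t,h}$. The two bounds yield

$$2\kappa S(x)(\Delta_h-u)^2+2uB_h\ge1\qquad(0\le u\le\Delta_h).\tag{5}$$

Define $r$ by $n_r=\kappa S(x)$. Taking $u=0$ shows that $r\le\Delta_{\min}$. Next take $u=\sqrt{\Delta_h^2-r^2}$, or let $u\downarrow0$ if this value is zero. Then (5) gives

$$B_h\ge\frac1{\Delta_h+\sqrt{\Delta_h^2-r^2}},\qquad\text{so}\qquad\sum_hB_h\ge M_r.$$

The first response of any tree is 0 with probability at least $1/2-\Delta$. The expected number of later queries is $c_t-1$. These facts give, respectively,

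$$\sum_hb_{t,h}\le c_t-\tfrac12+\Delta,\qquad\sum_hb_{t,h}\le2\Delta+(1+\kappa)(c_t-1).$$

Sum both against $x_t$, and use $S\le C$ and $1+\Delta\le\kappa$. We obtain $S/2+M_r\le\kappa C$ and $S+M_r/2\le\kappa C$. Since $n_r=\kappa S$, it follows that $F(p)\le\kappa^2C(x)$.

#### A.4.2 A matching design

Let $P=P_0^{\rm alt}$ and $\gamma=\Delta_{\max}^{1/4}$. All implied constants are absolute, and $\gamma$ is below a small absolute constant.

**Rounding.** Round each $\Delta_h$ down to a number $D_h$ of the form $\Delta_{\min}(1+\gamma)^i$, with integer $i\ge0$. Let $r$ be a minimizer in the definition of $F$, divided by $1+\gamma$. Put

$$n=\frac1{2r^2},\qquad m_h=\frac1{D_h+\sqrt{D_h^2-r^2}},\qquad M=\sum_hm_h.$$

Since $D_h\ge\Delta_h/(1+\gamma)$,

$$n+M-\tfrac12\min\{n,M\}\le(1+\gamma)^2F(p).\tag{6}$$

Direct calculation gives

$$r\le D_h\le\gamma^4,\qquad\frac1{2D_h}\le m_h\le\frac1{D_h}\le2\gamma^4n,\qquad2m_hD_h-\frac{m_h^2}{2n}=1.\tag{7}$$

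**Levels.** A *level* consists of all groups with a given parity and a given value of $D_h$. Its *representative* $\rho$ is a member with the smallest mean. Summing a geometric series gives

$$\sum_{\text{levels}}1/D_\rho\le4/(\gamma\Delta_{\min})=O(\gamma^3n).$$

Call groups 1 and 2 the *leaders* of their parities. Under $P$:

- $Z_h$ is at least the response of its representative and at most that of its leader.
- Groups of opposite parity never both answer 0.
- Groups of opposite parity both answer 1 with probability at most $2\gamma^4$.

**Experiments.** Let $Y=\min\{n,M\}$ if $M\ge\gamma n$, and let $Y=0$ otherwise. Put $\alpha=Y/M$. Let $J$ be a random group with $\Pr(J=j)=m_j/M$. Given $J$, draw $J'$ from the opposite parity with probability proportional to $m_{J'}$. The design consists of six experiments. A group named twice in one experiment is read once.

| | Tree | Intensity | Total cost at most |
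|---|---|---|---|
| E1 | Read group $H$. | $n-Y$ | $n-Y$ |
| E2 | Read $J$; if it is 0, read $J'$. | $Y$ | $3Y/2$ |
| E3 | Read $\rho$; if it is 1, read its level. | $2(1-\alpha)m_\rho$ per level | $(1+2\gamma^4)(M-Y)+O(\gamma^3n)$ |
| E4 | Read $\rho$ and group $H$. | $1/(\gamma^2D_\rho)$ per level | $O(\gamma n)$ |
| E5 | Read $\rho$ and the opposite leader; if both are 1, read the level of $\rho$. | $1/(\gamma D_\rho)$ per level | $O(\gamma^2n+\gamma^3M)$ |
| E6 | Read $J$, its leader, and group $H$. | $\gamma M$ | $3\gamma M$ |

The total cost is at most $n+M-Y/2+O(\gamma)(n+M)$. By (6), this is at most $(1+O(\gamma))F(p)$.

#### A.4.3 Information of the design

Fix $Q$ with $q_h\le1/2$ for some $h$. We show that $I(x,Q)\ge1-O(\gamma)$. Rescaling the design then proves the theorem.

We may assume $I(x,Q)\le1$, so each part of the design has information at most 1. Write $D=D_h$ and $m=m_h$. Let $\rho$ be the representative of $h$, and let $g$ be the leader of the opposite parity. Put $\theta=|q_H-p_H|$.

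**Step 1: level checks.** Apply Lemma 1(d) to E4 with $f=V_\rho-V_H$. By (4), we may take $v=3D$. This gives $|q_\rho-p_\rho|\le\theta+O(\gamma D)$. Since $Q(Z_\rho=1,Z_h=0)\ge q_\rho-q_h$,

$$\lambda:=\min\{D,\ Q(Z_\rho=1,Z_h=0)\}\ge D-\theta-O(\gamma D).\tag{8}$$

The event in (8) is $P$-null and is observed by E3. By Lemma 1(b), E3 contributes at least $2(1-\alpha)m\lambda$.

**Step 2: trees of E2 that involve $h$.** Suppose $Y>0$, so that $M\ge\gamma n$. The sequence $m_j$ is monotone. Its sums over the two parities therefore differ by at most $\max_jm_j\le2\gamma^3M$.

For $j$ of parity opposite to $h$, let $w_j$ be $m_j$ divided by the sum over that parity. The trees with $(J,J')=(h,j)$ and $(J,J')=(j,h)$ have combined intensity at least $(2-O(\gamma))\alpha mw_j$. Both observe the $P$-null event $\{Z_h=Z_j=0\}$.

Lemma 1(b), applied to E5 and E6, gives

$$Q(Z_\rho=Z_g=1,Z_h=0)\le\gamma D,$$

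$$\sum_jw_jQ(Z_j=1,Z_g=0)=O\Big(\frac1{\gamma M}\Big)=O\Big(\frac{r^2}{\gamma^2}\Big)=O(\gamma^2D).$$

For each such $j$,

$$\{Z_\rho=1,Z_h=0\}\subseteq\{Z_h=Z_j=0\}\cup\{Z_\rho=Z_g=1,Z_h=0\}\cup\{Z_j=1,Z_g=0\}.$$

Hence $\sum_jw_jQ(Z_h=Z_j=0)\ge\lambda-O(\gamma D)$. Since $m\lambda\le mD\le1$, Lemma 1(b) shows that these trees contribute at least $2\alpha m\lambda-O(\gamma)$.

By (8), Steps 1 and 2 together contribute at least

$$2m(D-\theta)-O(\gamma).\tag{9}$$

If $Y=0$, then $\alpha=0$ and Step 1 alone gives (9).

**Step 3: E1 and the remaining trees of E2.** Suppose $Y>0$. The event $h\in\{J,J'\}$ has probability $O(m/M)=O(\gamma^3)$. Let $\pi$ be the law of $J$ given the complementary event. Then $\pi_j\le2m_j/M$. So E6 contains its own version with $J\sim\pi$, at intensity $\gamma M/2\ge\gamma^2/(4r^2)$.

Apply Lemma 1(d) to that version, with $f=V_J-V_H$ and $v=2\gamma^4$. The mean of $f$ moves by at most $K\gamma r$, for an absolute constant $K$. The mean of the binary variable $V_J$, with $J\sim\pi$, therefore moves by at least

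$$\theta'=(\theta-K\gamma r)_+.$$

The remaining trees of E2 observe $V_J$ and have total intensity $(1-O(\gamma^3))Y$. By Pinsker's inequality, they and E1 contribute at least $2n'\theta'^2$, where $n'=(1-O(\gamma))n$. If $Y=0$, E1 alone gives this bound.

**Combining the steps.** The three contributions come from disjoint parts of the design. Using $\theta\le\theta'+K\gamma r$, $mr\le1$, and (7),

$$I(x,Q)\ge2n'\theta'^2+2m(D-\theta')-O(\gamma)\ge2mD-\frac{m^2}{2n'}-O(\gamma)\ge1-O(\gamma).\qquad\square$$

#### A.4.4 Proof of Corollary 1

Put $\xi=H\varepsilon$ and $w=\sqrt{1-r^2/\varepsilon^2}\in[0,1)$. After multiplication by $\varepsilon^2$, the two branches in $F$ are

$$\frac a{1-w^2}+\frac b{1+w},\qquad(a,b)=(\tfrac12,\tfrac\xi2)\ \text{ or }\ (\tfrac14,\xi).$$

Each is convex. Its minimum is $(\sqrt a+\sqrt{a+2b})^2/4$, attained where $2aw=b(1-w)^2$.

The first branch is the larger one exactly when $2\xi(1-w)\le1$. Its minimizer satisfies this condition exactly when $\xi\le5/8$. The minimizer of the second branch satisfies the reverse condition exactly when $\xi\ge1$. For intermediate $\xi$, the optimum is the crossing point $w=1-1/(2\xi)$, with value $3\xi^2/(4\xi-1)$. Thus $F(p)=\Phi(\xi)/\varepsilon^2$, and Theorem 2 applies.

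In the design above, $M/n\le2H\varepsilon$. If this tends to zero, E1 accounts for a $1-o(1)$ share of the cost. □

### A.5 Proof of Proposition 2

Since seeds are i.i.d., we may number them in order of first use. Fix $\zeta\in(0,1/2)$. Put $b=\log(1/\delta)$ and $n=\lfloor(1-2\zeta)b/d_1\rfloor$.

For a group $i$ with $p_i>1/2$, let $E_i$ be the event that $\tau\le n$ and $i$ is named as the positive witness. Let $Q_i$ tilt group $i$ to $1/2$. Then $Q_i(E_i)\le\delta$.

The event $E_i$ depends only on the internal randomness and the first $n$ complete response vectors. Their log-likelihood ratio $\Lambda$ is a sum of $n$ bounded i.i.d. terms with mean $d_i\le d_1$. By the law of large numbers,

$$P(E_i)\le e^{(1-\zeta)b}\delta+P\big(\Lambda>(1-\zeta)b\big)\longrightarrow0.$$

Every other way of stopping by time $n$ is an error. Hence $P(\tau\le n)\to0$. Letting $\zeta\downarrow0$ gives the lower bound $1/d_1$. The negative witness gives $1/d_H$ in the same way. □

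### A.6 Proof of Theorem 3

**Part 1.** For the lower bound, let $Q$ draw from $P$ with probability $1/(1+2\varepsilon)$ and otherwise return the zero vector. All its means are at most $1/2$, and $\mathrm{KL}(P\Vert Q)\le2\varepsilon$. Every feasible design thus has $S(x)\ge1/(2\varepsilon)$.

For the upper bound, use the following random tree on the first block, where $e_1,\dots,e_k$ is the standard basis.

1. Read $Z_0,Z_{e_1},Z_{e_2},\dots$ until some $Z_{e_i}\ne Z_0$, and set $v=e_i$. If there is no such $i$, set $v=e_1$.
2. Draw $w$ uniformly from $\mathbb F_2^k$. Read $Z_w$ and $Z_{w+v}$, and put $f=Z_w+Z_{w+v}-1$.

For any fixed response vector, $v$ is fixed and both $w$ and $w+v$ are uniform. Hence $\mathbb E_Qf\le0$ for every law $Q$ whose means are all at most $1/2$.

Under $P$, we have $f=1$ on the all-ones vector. On a nonconstant affine function, $\langle u,v\rangle=1$, so $f=0$. Lemma 1(a) gives divergence at least $2\varepsilon\log2$.

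The first $j$ coordinates of $u$ vanish with probability at most $2^{-j}$. The expected number of queries is therefore at most $1+2+2\varepsilon k+2\le6$. The complemented tree on the second block handles laws whose means are all at least $1/2$. Thus $T(P)\le12/(2\varepsilon\log2)\le9/\varepsilon$.

**Part 2.** By symmetry, take $h$ in the first block. A random nonconstant affine function agrees at two distinct points with probability $(2^{k-1}-1)/(2^k-1)$. For $j\ne h$ in that block, it follows that

$$\mathrm{Cov}(Z_j,Z_h)=-\frac{1-2\varepsilon}{2H-4}+\frac\varepsilon2-\varepsilon^2\le-\frac1{4H}.$$

Tilt group $h$ *upward* to $q=p_h+H\varepsilon$. By (2) and $\mathrm{Var}(Z_h)\le1/4$, every other mean in the first block falls by at least $\varepsilon$. The second block is unaffected. Now thin group $h$ by $2q$. All means of the resulting law are at most $1/2$.

Since $q<0.51$ and $H\ge8$, we have $\mathrm{kl}(p_h,q)\le5H^2\varepsilon^2$ and $\log(2q)\le\frac52H\varepsilon$. By Lemma 2, every feasible design satisfies

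$$5H^2\varepsilon^2S(x)+\tfrac52H\varepsilon N_h(x)\ge1.$$

If $C(x)\le10/\varepsilon$, the first term is at most $50H^2\varepsilon\le1/2$. Hence $N_h(x)\ge1/(5H\varepsilon)\ge C(x)/(50H)$. Proposition 1 transfers this bound to procedures.

**Part 3.** Obtain $Q$ by moving mass $\varepsilon$ in the first block from the all-ones vector to the all-zeros vector. The means of that block become $1/2$, so $Q\in\mathrm{Alt}(P)$.

Reveal the second block, which is independent of the first and has the same law under $P$ and $Q$. Given its value, a tree of depth at most $k$ becomes such a tree on the first block. The two leaf laws can differ only at the leaves reached by the two constant vectors, and by at most $\varepsilon$ at each.

Any set of at most $k$ points of $\mathbb F_2^k$ lies in an affine hyperplane. Each of these two leaves is therefore also reached by a nonconstant affine function. Its $Q$-probability is at least $(1-2\varepsilon)/(H-2)\ge1/H$. The $\chi^2$ bound gives $\mathrm{KL}(P^t\Vert Q^t)\le2H\varepsilon^2$, and Proposition 1 completes the proof. □

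### A.7 Scope and Edge Cases

**Best-case couplings.** The lower bounds in Theorems 1 and 2 hold for every coupling in the stated class. The upper bounds concern particular couplings. A given model may allow no saving, although certificates remain valid under it.

**Noisy reuse.** Since $\psi(s_+)\le4\Delta_1^2/\eta$, and likewise on the other side, the heterogeneous saving is at most a factor $O(1/\eta)$. A quadratic saving at margin $\varepsilon$ therefore needs $\eta=O(\varepsilon)$.

**Finite confidence.** The lower bounds in Theorems 1–3 apply at every $\delta<1/2$ through Proposition 1. The general procedure attaining $T(P)$ is asymptotic, with $P$ and $H$ fixed as $\delta\to0$. It ranges over all decision trees, and we do not claim that it is computationally efficient.

**Observations.** Each query reveals one bit. Parser abstentions, raw text, and token probabilities are outside the model.
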